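# Bayes Optimal Subspaces for Arbitrary Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that finds the $d$-dimensional subspace of smallest Bayes error for $C$ Gaussian classes in $\mathbb R^p$, with arbitrary priors, arbitrary covariance matrices and any fixed $d$. Hamsici and Martinez solved this problem for $d=1$, equal priors and a common covariance, by showing that the error is convex on each of up to $C!/2$ regions. Our main result removes all three assumptions. It divides the set of projections into regions on which the Bayes error is approximated, with exponential accuracy, by a rational function of polynomial degree. A projection within a factor $1+2^{-b}$ of the global minimum is then found in time $N^{O(\min(p,C))}$, where $N$ is $b$ plus the length of the input. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor in each of $p$ and $C$. Under the same hypothesis, the factorial cost of the original algorithm is nearly optimal for its own problem.

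**Index terms:** Discriminant analysis, feature extraction, Bayes error, heteroscedastic distributions, global optimization, computational complexity.

## 1 Introduction

A basic task in pattern recognition is to describe $C$ classes by a few linear features while misclassifying as few samples as possible. For Gaussian classes with a common covariance matrix, the Linear Discriminant Analysis (LDA) of Fisher [8] and Rao [21] loses nothing when $C-1$ features are kept. With fewer features it can be far from optimal. Hamsici and Martinez [12] settled the case of a single feature and equal priors. They proved that the directions which order the projected means in the same way form a convex polyhedron, and that the Bayes error is convex on it. The optimum is therefore given by the best of at most $C!/2$ convex programs.

Many applications fall outside this theorem. The subtypes of a disease are seldom equally frequent or equally variable. A plot of the data calls for the best plane, whereas choosing directions one at a time optimizes only each individual step.

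In this paper, we solve the problem for all priors, all covariance matrices and every fixed number $d$ of features. As in [12], the optimum is global, and the cost is polynomial in the number of correct digits. Our algorithm runs in polynomial time whenever either $C$ or the original dimensionality $p$ is fixed. If the data and the precision take $C^{O(1)}$ bits, its cost is $(C!)^{O(1)}$, a polynomial in the cost of the special case. Within that special case, the algorithm of [12] remains the faster one.

Convexity does not survive in this generality, and we replace it by an algebraic property. The Bayes error is an integral over sets bounded by quadrics. We show that, on suitable regions of projections, the limits of integration can be replaced by polynomials with exponentially small error. The integral then becomes a rational function, which can be minimized globally.

Section 2 defines the problem and reviews earlier work. Section 3 proves the main result and derives the algorithm. Section 4 sharpens it for homoscedastic classes and proves the lower bounds. Section 5 concludes.

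## 2 The Non-convexity of the Bayes Error

Let class $i$ have prior $\alpha_i>0$, mean $\mu_i\in\mathbb R^p$ and positive definite covariance $\Sigma_i$, with $C\ge2$ and $d\le p$. For a $p\times d$ matrix $\mathbf V$ of rank $d$, put $\eta_i=\mathbf V^T\mu_i$ and $\mathbf S_i=\mathbf V^T\Sigma_i\mathbf V$. The projected density of class $i$, weighted by its prior, is $e^{-q_i}$, where

$$q_i(\mathbf x)=\tfrac12(\mathbf x-\eta_i)^T\mathbf S_i^{-1}(\mathbf x-\eta_i)+w_i,\qquad w_i=\tfrac12\ln\det(2\pi\mathbf S_i)-\ln\alpha_i .$$

The Bayes error is

$$g(\mathbf V)=\int_{\mathbb R^d}h(\mathbf x)\,d\mathbf x,\qquad h=\min_k\sum_{i\ne k}e^{-q_i}.\tag{1}$$

It depends only on the span of $\mathbf V$. We write $g^*$ for its minimum over $\mathcal V=\{\mathbf V:\mathbf V^T\mathbf V=\mathbf I\}$.

For $d=1$, equal priors and $\Sigma_i=\mathbf I$, Geisser [9] expressed (1) as $(2/C)\sum\Phi(-t/2)$, where $t$ runs over the gaps between consecutive projected means and $\Phi$ is the standard Normal cdf. Schervish [23] treated three classes. The theorem of [12] rests on the convexity of each term of this sum.

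That property already fails for two classes with unequal priors. If $\lambda=\ln(\alpha_1/\alpha_2)$, the derivative of the error with respect to the gap is

$$-\sqrt{\alpha_1\alpha_2/2\pi}\;\exp\!\left(-t^2/8-\lambda^2/2t^2\right),$$

so the error is strictly concave for $0<t^2<2|\lambda|$.

Work on the general problem has relied on local search or on other criteria. Guseman, Peters and Walker [11] study the variation of (1) with the projection. Röhl and Weihs [22] minimize the error by simulated annealing. Loog and Duin [19] use a Chernoff criterion, and Hofmeyr, Kamper and Melonas [13] use the classification likelihood. Bian and Tao [3] maximize the smallest distance between projected means by semidefinite relaxation. Beck and Sharon [2] do so for $d=1$ by branch and bound. None of these methods guarantees the minimum of (1), while a grid search takes time exponential in both $p$ and the number of digits. To our knowledge, [12] has remained the most general result of its kind.

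Our approach draws on other fields. Dyadic subdivision toward singularities is used by Yomdin [24] and by Binyamini and Novikov [4] to parametrize semialgebraic sets. Lairez, Mezzarobba and Safey El Din [17] compute the volume of one fixed semialgebraic set to high precision. Lee, Li and Musco [18] find modes of Gaussian kernel sums by combining Taylor approximation with a real algebraic solver.

## 3 The Bayes Optimal d-dimensional Subspace

We fix $d$, and constants in $O(\cdot)$ may depend on it. The data are rational, $b\ge1$ is the requested precision, and $N$ is $b$ plus the bit length of the data. We write $\mathrm{poly}$ for $N^{O(1)}$ and put $\kappa=\min(p,C)$.

We describe a projection by a vector $\mathbf u$ with $O(\kappa)$ entries. If $p\le C$, these are the entries of $\mathbf V$. Otherwise they are the entries of all the $\eta_i$ and $\mathbf S_i$. In both cases $\mathbf u$ has degree at most two in $\mathbf V$, and $\eta_i,\mathbf S_i$ have degree at most two in $\mathbf u$. Let $\mathcal U$ be the image of $\mathcal V$.

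A rational polynomial is *small* if its degree and the bit lengths of its coefficients, written over a common denominator, are $\mathrm{poly}$. Sums and products of $\mathrm{poly}$ small polynomials are small. So are antiderivatives and compositions of small polynomials. In $O(\kappa)$ variables, these operations take time $N^{O(\kappa)}$.

For $\mathbf V$ within distance $1/2$ of $\mathcal V$ in operator norm, the numbers $\|\eta_i\|$, $\|\mathbf S_i\|$, $\|\mathbf S_i^{-1}\|$ and $1/\alpha_i$ are at most $2^{\mathrm{poly}}$. Hence $q_i\le2^{\mathrm{poly}}$ on the unit cube, and we can fix an integer $T_0=2^{\mathrm{poly}}$ with $g(\mathbf V)\ge e^{-T_0}$ for all such $\mathbf V$. Since the error can be doubly exponentially small, we examine it at a scale $e^{-T}$.

**Theorem 1.** *Consider $C$ Gaussian classes with arbitrary priors and covariances, and an integer $0\le T\le T_0+2$. There are $N^{O(1)}$ small polynomials in $\mathbf u$ whose signs divide $\mathcal V$ into $N^{O(\kappa)}$ regions with the following property. On each region, there is a quotient $\Gamma$ of two small polynomials, with nonvanishing denominator, such that*

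$$\left|\min\{\Gamma(\mathbf u),4\}-\min\{e^Tg(\mathbf V),4\}\right|\le2^{-b}.\tag{2}$$

*All of these polynomials can be computed in time $N^{O(\kappa)}$.*

For $T=0$, this says that $|\Gamma-g|\le2^{-b}$ on all of $\mathcal V$. The proof uses three published results.

* **Quantifier elimination** [1, Ch. 2]. A fixed first-order statement about finitely many real numbers is decided by the signs of finitely many fixed integer polynomials in them. We call such a statement a *fixed condition*.
* **Sign enumeration** [1, Ch. 13]. A family of $\mathrm{poly}$ small polynomials in $O(\kappa)$ real variables takes $N^{O(\kappa)}$ sign vectors, and these can be listed in time $N^{O(\kappa)}$.
* **The Remez inequality** [5]. Suppose a polynomial of fixed degree at most $D$ has a coefficient equal to $1$. Then the part of a fixed cube where its modulus is below $\delta<1$ has volume $O(\delta^{1/D})$.

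We first approximate the limits of integration. For $P(y)=\sum_{i=0}^Dc_iy^i$, write $\|P\|=\|\mathbf c\|=\max_i|c_i|$.

**Lemma 1.** *Fix $D$. Given an integer $B\ge1$, one can compute in time $B^{O(1)}$ a list of polynomials in $\mathbf c$, of degree $O(1)$, with the following property. Suppose that $2^{-B}\le\|P\|\le2^B$ and that $y$ is the $j$-th distinct root of $P$ in $[-1,1]$. From $j$ and the signs of the listed polynomials at $\mathbf c$, one can compute in time $B^{O(1)}$ a polynomial $Y$, of degree and bit size $B^{O(1)}$, with $|Y(\mathbf c)-y|\le2^{-B}$.*

*Proof.* We use induction on $D$. For $D=0$ there are no roots. Let $D\ge1$. Since $P(y)=0$, we have $|c_0|\le D\max_{i\ge1}|c_i|$, and so $\|P'\|\ge2^{-B}/D$.

Call *anchors* the points $\pm1$ and the roots of $P'$ in $[-1,1]$. If $\|P''\|\ge2^{-B}/(2D^2)$, include also the roots of $P''$ in $[-1,1]$. Let $B'$ be a sufficiently large constant multiple of $B$. By induction, every anchor has a polynomial approximation with error at most $2^{-B'}$. Let $z$ be an anchor nearest to $y$, let $Z(\mathbf c)$ be its approximation, and put $t=|y-z|\le1$. If $t\le2^{-B-1}$, take $Y=Z$. Assume from now on that $t>2^{-B-1}$.

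We claim that $|P'|\le3|P'(y)|$ on one of the intervals $[y-t,y]$ and $[y,y+t]$. If the roots of $P''$ were included, then neither $P'$ nor $P''$ vanishes on $(y-t,y+t)$, so $|P'|$ is monotone there. Otherwise $i|c_i|<2^{-B}/(2D^2)$ for $i\ge2$. In that case $|c_1|\ge2^{-B}/D$, and $|P'-c_1|\le|c_1|/2$ on $[-1,1]$. This proves the claim.

All norms on polynomials of degree at most $D$ are equivalent. Applying this to $s\mapsto P'(y+ts)$ gives

$$|P^{(i)}(y)|\,t^{i-1}=O(|P'(y)|),\qquad1\le i\le D.\tag{3}$$

Also $\|P\|=O(\max_{i\ge1}|P^{(i)}(y)|)$, because $P(y)=0$. Hence $2^{-O(B)}\le|P'(y)|\le2^{O(B)}$.

For a triple $(a,\ell,\tau)$, define $\epsilon_0,\dots,\epsilon_D$ by

$$P(z+\ell+\tau s)/a=s+\sum_{i=0}^D\epsilon_is^i.\tag{4}$$

Put $\beta=1/(2D+2)$. Call the triple *good* if $|y-z-\ell|\le\tau/2$ and all $|\epsilon_i|\le\beta/4$. To obtain a good triple, take a small rational constant $\gamma>0$ and choose:

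* $\tau$, a power of two in $(\gamma t/2,\gamma t]$;
* $\ell$, a multiple of $\gamma\tau$ nearest to $y-z$;
* $a$, plus or minus an integer power of $1+\gamma$, with $|\tau P'(y)/a-1|\le\gamma$.

Expanding (4) about $y$ and using (3) gives $\epsilon_i=O(\gamma)$, so this triple is good when $\gamma$ is small enough. There are $O(B)$ possibilities for each of $\tau$ and $a$, and $O(1)$ for $\ell/\tau$. A good triple therefore occurs in a list of $O(B^2)$ rational triples, of $O(B)$ bits each, that does not depend on $\mathbf c$.

Which anchor is nearest, whether $t\le2^{-B-1}$, and whether a triple is good are fixed conditions on $(\mathbf c,2^{-B},a,\ell,\tau)$. We add the polynomials deciding them to those supplied by the induction, and select the first good triple in the list.

Now replace $z$ by $Z(\mathbf c)$ in (4). The $\epsilon_i$ become polynomials in $\mathbf c$, and they change by at most $2^{O(B)-B'}$. By the choice of $B'$, we still have $|\epsilon_i|\le\beta/2$ and $|y-Z-\ell|\le\tau$.

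For complex $|\epsilon_i|\le\beta$, Rouché's theorem shows that the right side of (4) has exactly one root $s(\epsilon)$ in the closed unit disc. This root is simple, so $s(\epsilon)$ is holomorphic and bounded by $1$. Apply Cauchy's estimate to $\lambda\mapsto s(\lambda\epsilon)$ on $|\lambda|\le2$. It shows that the Taylor polynomial $s_B$ of degree $B$ has error at most $2^{-B}$ when all $|\epsilon_i|\le\beta/2$. The coefficients of $s_B$ are integers of $O(B)$ bits, obtained degree by degree from $s=-\sum\epsilon_is^i$. Thus $Y=Z+\ell+\tau s_B(\epsilon)$ has the required properties. □

We next define a class of functions that is closed under approximate integration. For $0\le m\le d$, a function $F$ on $\mathcal U\times[-1,1]^m$ is *tame* if it is given by two items.

1. A list of $\mathrm{poly}$ small polynomials in $(\mathbf u,\mathbf x)$, called *tests*, of degree $O(1)$ in $\mathbf x$.
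2. A procedure that takes a sign vector $\sigma$ and returns small polynomials $A_\sigma(\mathbf u,\mathbf x)$ and $E_\sigma(\mathbf u)$ in time $N^{O(\kappa)}$.

Whenever the tests have signs $\sigma$ at a point $(\mathbf u,\mathbf x)$ of the domain, we require that $E_\sigma(\mathbf u)\ne0$ and $F=A_\sigma/E_\sigma$ there. We also require that the polynomial $A_\sigma(\mathbf u,\cdot)/E_\sigma(\mathbf u)$ then have coefficients of modulus at most $2^{\mathrm{poly}}$.

**Lemma 2.** *Let $F$ be tame with $m\ge1$, write $\mathbf x=(\mathbf x',y)$, and let $\delta\ge2^{-\mathrm{poly}}$. In time $N^{O(\kappa)}$ one can construct a tame function $G(\mathbf u,\mathbf x')$ such that, for every $\mathbf u\in\mathcal U$,*

$$\int_{[-1,1]^{m-1}}\Big|G(\mathbf u,\mathbf x')-\int_{-1}^1F(\mathbf u,\mathbf x',y)\,dy\Big|\,d\mathbf x'\le\delta .$$

*For $m=1$ the outer integral is omitted.*

*Proof.* Let $D=O(1)$ bound the degree of the tests in $\mathbf x$, and let $B$ be chosen below. Regard each test $P$ as a polynomial in $\mathbf x$. As first tests for $G$, take its coefficients and the differences of their squares. Their signs reveal whether $P(\mathbf u,\cdot)$ is identically zero, in which case $P$ has sign $0$ and is set aside. Otherwise they identify a coefficient $\lambda_P(\mathbf u)$ of largest modulus.

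Let $\mathbf c_P(\mathbf u,\mathbf x')$ be the coefficient vector of $P/\lambda_P$ as a polynomial in $y$. Its entries are polynomials in $\mathbf x'$ with coefficients in $[-1,1]$, and one of those coefficients equals $1$. In particular $\|\mathbf c_P\|=O(1)$.

Call $\mathbf x'$ *bad* if $\|\mathbf c_P\|<2^{-B}$ for some $P$ that was not set aside, and put $G=0$ there. By the Remez inequality, the bad points have volume at most $\mathrm{poly}\cdot2^{-B/D}$. For $m=1$ there are none.

If $\mathbf x'$ is not bad, the roots of the remaining tests divide $[-1,1]$ at points $-1=y_0<\dots<y_r=1$. Let $\sigma_j$ be the sign vector on $(y_{j-1},y_j)$. The following are fixed conditions on $2^{-B}$ and at most two vectors $\mathbf c_P$:

* whether $\|\mathbf c_P\|<2^{-B}$;
* the number of roots of a test in $[-1,1]$, and whether $\pm1$ are among them;
* the sign of a test on each interval cut out by its roots;
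* the order, or equality, of two specified roots of two tests.

Evaluate at the $\mathbf c_P$ the polynomials deciding these conditions and those of Lemma 1. Clear denominators with even powers of the $\lambda_P$. This gives $\mathrm{poly}$ further small tests, of degree $O(1)$ in $\mathbf x'$. Their signs determine the $\sigma_j$. They also determine polynomials $Y_j$ in the $\mathbf c_P$ with $|Y_j-y_j|\le2^{-B}$, where $Y_0=-1$ and $Y_r=1$.

Let $H_j$ be the antiderivative in $y$ of $A_{\sigma_j}/E_{\sigma_j}$ that vanishes at $y=0$. Define

$$G=\sum_{j=1}^r\big(H_j(\mathbf u,\mathbf x',Y_j)-H_j(\mathbf u,\mathbf x',Y_{j-1})\big).$$

This is a small polynomial divided by a small product of the $E_{\sigma_j}$ and powers of the $\lambda_P$. Each $\sigma_j$ occurs at $\mathbf u$, so this denominator is nonzero and the coefficients of $H_j$ are at most $2^{\mathrm{poly}}$. For $B=\mathrm{poly}$, the $Y_j$ obey a bound of the same form as polynomials in $\mathbf x'$. Hence $G$ is tame.

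With $y_j$ in place of $Y_j$, the sum would be the exact integral. Both $|F|$ and the derivatives of the $H_j$ on $|y|\le2$ are at most $2^{\mathrm{poly}}$, independently of $B$. The total error, including that on the bad set, is therefore at most $2^{\mathrm{poly}-B/D}$. A suitable $B=\mathrm{poly}$ makes it at most $\delta$. □

*Proof of Theorem 1.* Put $\delta=2^{-b-4}$. We reduce (1) to the integral of a tame function.

By the Gaussian tail bound, there is an integer $R=2^{\mathrm{poly}}$ such that every projected class has mass at most $\delta e^{-T_0}$ outside $\mathcal K=[-R,R]^d$. Thus

$$(1-\delta)\,g\le\int_{\mathcal K}h\le g\tag{5}$$

for all $\mathbf V$ within distance $1/2$ of $\mathcal V$. For such $\mathbf V$ and for $\mathbf x\in\mathcal K$, the derivatives of the $q_i$ in $\mathbf x$ and in $\mathbf V$ have norm at most some $\Lambda=2^{\mathrm{poly}}\ge1$. Here $\mathbf x$ carries the maximum norm. By (1), changing every $q_i$ by at most $t$ changes $\ln h$ by at most $t$.

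We first remove the logarithms. The tests $\det\mathbf S_i-2^k$, for $|k|\le\mathrm{poly}$, identify the $k$ with $2^{k-1}<\det\mathbf S_i\le2^k$. For this $k$,

$$\ln\det\mathbf S_i=k\ln2-\sum_{l\ge1}\frac{(1-2^{-k}\det\mathbf S_i)^l}{l}.$$

Keeping $O(b)$ terms and rounding the constants gives a small polynomial in $\mathbf u$ within $\delta$ of $w_i$. Let $\tilde q_i$ and $\tilde h$ result from this substitution, and put $\tilde g=\int_{\mathcal K}\tilde h$. Then $|\tilde g/g-1|\le2\delta$, so $\min\{e^T\tilde g,4\}$ is within $8\delta$ of $\min\{e^Tg,4\}$.

Next we bound the exponents. Choose an integer $K=\mathrm{poly}$ with $Ce^{-K}(2R)^d\le\delta$ and $e^{K-1}\Lambda^{-d}\ge4$. Let $[t]$ be the point of $[-K,K]$ nearest to $t$, and put

$$H=\min_k\sum_{i\ne k}\exp\big([T-\tilde q_i]\big).$$

The minimum is attained at any $k$ minimizing $\tilde q_k$, and

$$\min\{e^T\tilde h,e^K\}\le H\le e^T\tilde h+Ce^{-K}.$$

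If $e^T\tilde h\le e^K$ throughout $\mathcal K$, then $\int_{\mathcal K}H$ is within $\delta$ of $e^T\tilde g$. Otherwise, since $\ln\tilde h$ is $\Lambda$-Lipschitz in $\mathbf x$, both $H$ and $e^T\tilde h$ are at least $e^{K-1}$ on a subcube of side $1/\Lambda$. Both integrals are then at least $4$. In either case, $\min\{\int_{\mathcal K}H,4\}$ is within $\delta$ of $\min\{e^T\tilde g,4\}$.

Finally, select the first $k$ minimizing $\tilde q_k$, and replace $\exp$ in $H$ by a Taylor polynomial with error at most $\delta/(C(2R)^d)$ on $[-K,K]$. Degree $\mathrm{poly}$ suffices. Call the result $\tilde H$. Its integral over $\mathcal K$ is within $\delta$ of that of $H$.

The function $F(\mathbf u,\mathbf x)=R^d\tilde H(R\mathbf x)$ is tame. Its tests are the $\det\mathbf S_i-2^k$, together with $\tilde q_i-\tilde q_j$ and $T-\tilde q_i\pm K$ evaluated at $R\mathbf x$. We take the latter for every choice of the dyadic exponents of classes $i$ and $j$, and clear their positive denominators. These tests have degree at most two in $\mathbf x$. On each sign vector, $F$ is a sum of Taylor polynomials evaluated at $\pm K$ or at quadratics with coefficients at most $2^{\mathrm{poly}}$. Its denominator is a product of powers of the $\det\mathbf S_i$.

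Apply Lemma 2 to $F$ a total of $d$ times, with error $\delta/d$ each time. By Fubini's theorem, we obtain a tame function $\Gamma(\mathbf u)$ within $\delta$ of $\int F\,d\mathbf x$. The errors add up to $11\delta<2^{-b}$, which proves (2). Sign enumeration gives the number of regions and the running time. □

Theorem 1 plays the role that convexity plays in [12]. It remains to search the regions.

**Theorem 2.** *For arbitrary priors and covariances and any fixed $d$, a deterministic algorithm finds, in time $N^{O(\min(p,C))}$, a rational $p\times d$ matrix $\mathbf V$ of rank $d$ with*

$$g(\mathbf V)\le(1+2^{-b})\,g^*.$$

*Proof.* We use a result of Grigoriev and Pasechnik [10, Theorem 1.2]. Let $Q:\mathbb R^n\to\mathbb R^k$ have components of degree at most two, and let $P$ have degree at most $D$, all with integer coefficients. Then one can compute algebraic points meeting every connected component of $\{P\circ Q=0\}$ in $(Dn)^{O(k)}$ arithmetic operations. The degrees are $(Dn)^{O(k)}$, and bit sizes grow by a factor $(Dn)^{O(k)}$. Signs at such points and rational approximations to them take time polynomial in the size of their descriptions [1, Ch. 10].

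Put $\delta=2^{-b-4}$, and let $\Gamma_T$ be given by Theorem 1 with accuracy $\delta$. The *query* $(T,t)$ asks for a $\mathbf V\in\mathcal V$ with $\Gamma_T(\mathbf u)\le t$.

To answer it, go through the sign vectors of the tests $P_1,P_2,\dots$. For each one, write $\Gamma_T=A/E$. Add the test $P_0=(tE-A)E$, and prescribe for it the signs $0$ and $+$ in turn. Let $J$ index the tests with prescribed sign $0$. With one extra unknown $z$, consider

$$\|\mathbf V^T\mathbf V-\mathbf I\|_F^2+\sum_{j\in J}P_j(\mathbf u)^2+\Big(1-z\prod_{j\notin J}P_j(\mathbf u)\Big)^2=0.\tag{6}$$

The left side is a small polynomial in the quadratic map $(\mathbf V,z)\mapsto(\mathbf u,\mathbf V^T\mathbf V,z)$, which has $O(\kappa)$ components. After clearing denominators, we can therefore sample every connected component of its zero set in time $N^{O(\kappa)}$. Each $P_j$ has constant sign on each component. Hence the prescribed signs occur on $\mathcal V$ if and only if they occur at a sample point. The whole query takes time $N^{O(\kappa)}$.

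By (2), the query $(0,2)$ succeeds and $(T_0+2,2)$ fails. Bisection finds, in $\mathrm{poly}$ steps, an integer $T$ such that $(T,2)$ succeeds and $(T+1,2)$ fails. The failure gives $e^{T+1}g^*>2-\delta$, so $e^Tg^*>1/2$. In particular, $(T,0)$ fails.

A second bisection finds a multiple $t\le2$ of $\delta$ such that $(T,t)$ succeeds and $(T,t-\delta)$ fails. The failure gives $e^Tg^*>t-2\delta$. The matrix returned by $(T,t)$ therefore satisfies

$$e^Tg(\mathbf V)\le t+\delta<e^Tg^*+3\delta\le(1+6\delta)\,e^Tg^*.$$

Round $\mathbf V$ to a rational matrix within distance $\delta/\Lambda$. By (5) and the derivative bound, this multiplies $g$ by at most $e^\delta/(1-\delta)\le1+3\delta$. Finally, $(1+6\delta)(1+3\delta)\le1+2^{-b}$. □

The procedure is collected in Algorithm 1.

> **Algorithm 1** Bayes optimal $d$-dimensional subspace
>
> 1. Set $\delta=2^{-b-4}$. Answer each query with Theorem 1 and Eq. (6).
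> 2. Bisect on $T\in\{0,\dots,T_0+2\}$ until $(T,2)$ succeeds and $(T+1,2)$ fails.
> 3. Bisect on $t\in\{0,\delta,\dots,2\}$ until $(T,t)$ succeeds and $(T,t-\delta)$ fails.
> 4. Round and return the matrix found by the query $(T,t)$.

## 4 Extensions and Lower Bounds

We now improve the running time for a common covariance matrix, and then show that little further improvement is possible.

### 4.1 Homoscedastic classes

Suppose that all $\Sigma_i=\Sigma$, and let $r\le C-1$ be the rank of the between-class scatter matrix. For $d\ge r$, LDA is already optimal.

**Corollary 1.** *For homoscedastic classes with arbitrary priors and fixed $d<r$, the conclusion of Theorem 2 holds with running time $N^{O(r)}$.*

*Proof.* Let the columns of $\mathbf W$ be a basis of the span of the $\Sigma^{-1}(\mu_i-\mu_1)$. Write $\mathbf V=\mathbf{WZ}+\mathbf V'$ with $\mathbf W^T\Sigma\mathbf V'=0$. For a sample $\mathbf y$, the vector $\mathbf V'^T\mathbf y$ is independent of both the class and $\mathbf W^T\mathbf y$. Adding it to $\mathbf Z^T\mathbf W^T\mathbf y$ cannot lower the Bayes error. Some optimal subspace therefore lies in the span of $\mathbf W$, and we apply Theorem 2 to $\mathbf W^T\mathbf y\in\mathbb R^r$. □

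### 4.2 The number of classes

The Exponential Time Hypothesis (ETH) states that, for some $\gamma>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{\gamma m})$. By the sparsification lemma [15] and the standard reductions, the same then holds, with a smaller $\gamma$, for two other problems:

* satisfiability with $m$ literal occurrences, at most three per clause and three per variable;
* Subset Sum with $m$ integers of $O(m)$ bits.

Split a Subset Sum instance into $k$ parts, list the subset sums of each part, and subtract the target from one list. This gives the $k$-SUM problem (compare [20]). We have sets $A_1,\dots,A_k$ of at most $\nu=2^{\lceil m/k\rceil}$ integers in $[-M,M]$, with $M=2^{O(m)}$. We ask whether $\sum_ja_j=0$ for some $a_j\in A_j$.

All our hard instances have equal priors. Let $f_i$ be the projected class densities, and let $\omega_{ij}=\int\min(f_i,f_j)$ be their overlaps. Since $Ch=\sum_if_i-\max_if_i$, every family $\mathcal P$ of disjoint pairs satisfies

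$$\sum_{\{i,j\}\in\mathcal P}\omega_{ij}\le Cg\le\sum_{i<j}\omega_{ij}.\tag{7}$$

**Theorem 3.** *Assume ETH. There is $c>0$ such that, for every sufficiently large fixed $C$, the problem of Theorem 2 with $d=1$ and at most $C$ classes cannot be solved in time $O(N^{cC})$.*

*Proof.* Fix $k$ and take a $k$-SUM instance. Let $\mathbf v$ have coordinates $z$, $x_j$ and $y_{ja}$, for $1\le j\le k$ and $a\in A_j$. Consider the $s=3k+1$ quadratic forms

$$\sum_ay_{ja}^2-z^2,\qquad\sum_aa\,y_{ja}^2-zx_j,\qquad\sum_aa^2y_{ja}^2-x_j^2,\qquad z\sum_jx_j.$$

A solution $(a_j)$ gives a common zero: take $z=1$, $x_j=a_j$, $y_{ja_j}=1$, and all other coordinates zero. After normalization to unit length, $z^2\ge1/(3kM^2)$.

Conversely, suppose that all the forms have modulus at most $\epsilon$ at a unit vector, where $\epsilon'=6kM^2\epsilon\le1/2$. The first and third families give $1\le3kM^2(z^2+\epsilon)$, so $z^2\ge1/(6kM^2)$. Rescale to $z=1$. The forms now have modulus at most $\epsilon'$, so $\sum_ay_{ja}^2\ge1/2$ and $|x_j|\le2M$. Moreover,

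$$\sum_ay_{ja}^2(a-x_j)^2\le\epsilon'(1+|x_j|)^2\le9M^2\epsilon'.$$

Each $x_j$ is thus within $M\sqrt{18\epsilon'}$ of some $a_j\in A_j$, while $|\sum_jx_j|\le\epsilon'$. For a suitable $\epsilon=2^{-O(m)}$, the integer $\sum_ja_j$ must be zero. Divide the forms and $\epsilon$ by a common factor $2^{O(m)}$, so that the symmetric matrices $\mathbf Q_1,\dots,\mathbf Q_s$ of the forms have norm at most $1$.

Let $\omega(\rho)$ be the overlap of two univariate Gaussians with a common mean and variances $1$ and $\rho>1$. Their densities cross at distance $y\sqrt\rho$ from the mean, where $y^2=\ln\rho/(\rho-1)$. Thus $\omega=1+2\Phi(y)-2\Phi(y\sqrt\rho)$, and $\omega'(\rho)=-y\Phi'(y)/\rho$. Now $y\in(0,1)$ decreases with $\rho$, and $y\Phi'(y)$ increases on $(0,1)$. Hence $\omega''\ge y\Phi'(y)/\rho^2\ge c_0$ on $[2,4]$, for a constant $c_0>0$.

For each $l$ and each sign, create two classes with a common mean and covariances $\mathbf I$ and $3\mathbf I\pm\mathbf Q_l$. Place the means of these $2s$ pairs at distinct multiples of $\Delta$ on the $z$-axis. Then $C=4s$, and by (7) every unit vector satisfies

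$$Cg(\mathbf v)\ge2s\,\omega(3)+c_0\sum_l(\mathbf v^T\mathbf Q_l\mathbf v)^2.$$

If the instance has a solution, the unit common zero above gives $Cg^*\le2s\,\omega(3)+C^2\Phi(-\Delta z/4)$. For a suitable $\Delta=2^{O(m)}$, the last term is below $c_0\epsilon^2/2$. With a suitable $b=O(m)$, any valid output then satisfies $|\mathbf v^T\mathbf Q_l\mathbf v|\le\epsilon\|\mathbf v\|^2$ for all $l$. If there is no solution, no nonzero vector satisfies these inequalities. Checking them therefore decides the instance.

Here $N=(\nu m)^{O(1)}$ with an exponent independent of $k$, and $C=12k+4$. Time $O(N^{cC})$ would solve Subset Sum in time $2^{O((c+1/k)m)}$. This contradicts ETH when $c$ is small and $k$ is large. □

Consequently, under ETH, the heteroscedastic problem cannot be efficiently reduced to a number of polynomial-time convex programs that depends on $C$ alone. The method of [12] has no direct extension to this case.

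### 4.3 The dimensionality

For given means and orthonormal $\mathbf V$, put $\operatorname{sep}(\mathbf V)=\min_{i\ne j}\|\mathbf V^T(\mu_i-\mu_j)\|$. This is the criterion of [2, 3]. For $d=1$ it is closely related to the furthest hyperplane problem, whose hardness is studied in [16].

**Lemma 3.** *Take $C$ rational points in $\mathbb R^p$ and rationals $s_0>0$ and $0<\epsilon<1$. Suppose that either some unit vector has $\operatorname{sep}(\mathbf v)\ge s_0$, or all have $\operatorname{sep}(\mathbf v)<(1-\epsilon)s_0$. For any fixed $d$, deciding which case holds reduces in polynomial time to one instance of the problem of Theorem 2. This instance has equal priors, $\Sigma_i=\mathbf I$, $b=1$, dimensionality $p+d-1$ and $C'=C+2(d-1)$ classes.*

*Proof.* Add coordinate vectors $\mathbf e_1,\dots,\mathbf e_{d-1}$ and the points $s_0\mathbf e_j$ and $2s_0\mathbf e_j$. In the first case, $(\mathbf v,\mathbf e_1,\dots,\mathbf e_{d-1})$ has separation at least $s_0$.

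Conversely, suppose that $\operatorname{sep}(\mathbf V)\ge(1-\epsilon')s_0$. Then $\|\mathbf V^T\mathbf e_j\|^2\ge1-2\epsilon'$. By a dimension count, the span of $\mathbf V$ contains a unit vector $\mathbf v\in\mathbb R^p$. The orthogonal projection $\mathbf{VV}^T-\mathbf{vv}^T$ has trace $d-1$, so its block on $\mathbb R^p$ has trace at most $2d\epsilon'$. Hence

$$(\mathbf v^T\mathbf a)^2\ge\|\mathbf V^T\mathbf a\|^2-2d\epsilon'\|\mathbf a\|^2\qquad\text{for all }\mathbf a\in\mathbb R^p.$$

For a suitable $\epsilon'$ of polynomial bit length, this excludes the second case.

Now use the points, multiplied by $\Delta$, as class means. By (7), with $\operatorname{sep}$ still measured on the unscaled points,

$$(2/C')\,\Phi(-\Delta\operatorname{sep}(\mathbf V)/2)\le g(\mathbf V)\le C'\,\Phi(-\Delta\operatorname{sep}(\mathbf V)/2).$$

We have $\Phi(-x-t)\le e^{-t^2/2}\Phi(-x)$ for $x,t\ge0$. A subspace with $g\le\frac32g^*$ therefore has separation within $4\sqrt{\ln C'}/\Delta$ of the maximum. Choose $\Delta$ to make this less than $\epsilon's_0$, and test whether the output has separation at least $(1-\epsilon')s_0$. The squared separation of a rational subspace is rational, so the test is exact. □

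**Theorem 4.** *Assume ETH and fix $d$. There is $c>0$ such that, for every sufficiently large fixed $p$, the problem of Theorem 2 cannot be solved in time $O(N^{cp})$. This holds even for equal priors, $\Sigma_i=\mathbf I$ and $b=1$.*

*Proof.* Take a $k$-SUM instance. For $\mathbf x\in\mathbb R^k$, put $x_0=\sum_{j\ge1}x_j$. Put also $A_0=\{0\}$ and $W=4kM$. Consider the constant form $1$ and the affine forms

$$\ell(\mathbf x)=\frac{2x_j-a-a'}{a'-a},$$

where $0\le j\le k$ and $a<a'$ are consecutive in $A_j\cup\{\pm W\}$. Choose an integer $K=2^{O(m)}$ so that $\epsilon=kM^2/K^2$ satisfies $2\epsilon W<1/(k+1)$.

Associate with the form $\ell(\mathbf x)=\beta+\mathbf c^T\mathbf x$ the vector $(\beta,K\mathbf c)\in\mathbb R^{k+1}$. Its product with a unit vector $\mathbf v=v_0(1,\mathbf x/K)$ is $v_0\ell(\mathbf x)$, where $v_0^{-2}=1+\|\mathbf x\|^2/K^2$. Number these vectors $\mathbf a_1,\mathbf a_2,\dots$. Create the points $l\Theta\mathbf e_0$ and $l\Theta\mathbf e_0+\mathbf a_l$, where $\mathbf e_0=(1,\mathbf 0)$ and $\Theta=\lceil2+4\max_l\|\mathbf a_l\|\rceil$.

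A solution $\mathbf x$ of the instance gives $v_0\ge1-\epsilon\ge1/2$, and $|\ell(\mathbf x)|\ge1$ for every form. Points from different pairs are then projected at least $1$ apart. Hence $\operatorname{sep}(\mathbf v)\ge1-\epsilon$.

Conversely, suppose that $\operatorname{sep}(\mathbf v)\ge1-2\epsilon$. The constant form gives $|v_0|\ge1-2\epsilon$. Thus $\|\mathbf x\|^2\le9\epsilon K^2$, and $|x_j|\le3kM\le W-1$ for $0\le j\le k$. The other forms satisfy $|\ell(\mathbf x)|\ge1-2\epsilon$, which places each $x_j$ within $2\epsilon W$ of some $a_j\in A_j$. It follows that $|\sum_{j\ge1}a_j|<1$, so this sum is zero.

Apply Lemma 3 with $s_0=1-\epsilon$. The resulting instance has $p=k+d$ and $N=(\nu m)^{O(1)}$, and we conclude as in Theorem 3. □

### 4.4 The number of orderings

We finally ask whether the $C!/2$ programs of [12] can be avoided in their own setting. Logarithms are now in base two, and $\log^*$ is the iterated logarithm.

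**Theorem 5.** *Assume ETH and fix $d\ge1$. There is a constant $K$ such that the problem of Theorem 2 cannot be solved in time*

$$2^{\,C\log C/K^{\log^*C}}\,N^{O(1)},$$

*even for equal priors, $\Sigma_i=\mathbf I$ and $b=1$. In particular, it cannot be solved in time $2^{O(C)}N^{O(1)}$.*

The proof passes through linear equations over permutations, which Hsu, Shi and Sun [14] showed to be strongly NP-hard. As in the reductions of Cygan et al. [7], many Boolean variables are packed into one unknown. We extract their bits with the following lemma, an integer analogue of the embeddings of Cascudo, Cramer, Xing and Yuan [6].

**Lemma 4.** *There is a constant $K_0\ge2$ with the following property. For every $k\ge1$, there are an integer $M_k\le2^{kK_0^{\log^*k}}$, integers $c_1,\dots,c_k\in[0,M_k)$, and an injection $\psi_k:\{0,1\}^k\to\{0,\dots,M_k-1\}$ with $\psi_k(\mathbf 0)=0$. For any words $\mathbf x^1,\dots,\mathbf x^k$, the integer $\sum_jc_j\psi_k(\mathbf x^j)$ determines the bits $x^1_1,\dots,x^k_k$. Construction and decoding take time $M_k^{O(1)}$.*

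*Proof.* For $k=1$, take $M_1=2$, $c_1=1$ and the identity map. For $k\ge2$, put $\ell=\lfloor\log k\rfloor$. Divide the positions into $\lceil k/\ell\rceil$ blocks of length $\ell$, padding with zeros. Assign to the blocks the successive primes above $\ell M_\ell^2$. Each is at most $(kM_\ell)^{O(1)}$. Let $M_k$ be their product.

Define the remaining objects by the Chinese remainder theorem. Modulo the prime of a block, $\psi_k(\mathbf x)$ equals $\psi_\ell$ of that block of $\mathbf x$. Modulo the same prime, $c_j$ is zero if $j$ lies outside the block. Otherwise it is the multiplier, in the construction for $\ell$, of the position of $j$ within the block.

Reducing $\sum_jc_j\psi_k(\mathbf x^j)$ modulo this prime gives a sum of the same form for $\ell$. That sum is smaller than the prime, so it is recovered exactly and can be decoded recursively. Finally,

$$\frac{\log M_k}{k}=O\Big(1+\frac{\log M_\ell}{\ell}\Big),$$

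and the recursion has depth at most $\log^*k$. □

*Proof of Theorem 5.* Take a formula with $m$ literal occurrences, at most three per clause and per variable, with $m$ large. Put $k=\lfloor\log m/(4K_0^{\log^*m})\rfloor$, so that $M_k\le m^{1/4}$.

*Step 1: grouping.* Regard each variable and each clause as a *constraint* on the bits carried by its occurrences. A variable requires them to be equal, and a clause requires a true literal.

Color the occurrences with $k$ colors so that no constraint repeats a color. At most four colors are ever forbidden, and we always take the least used admissible one. Each color is then used $O(m/k)$ times. The *kind* of a constraint is its set of colors together with its condition. There are $O(k^3)$ kinds.

Pack the variable constraints into groups as follows. Choose a maximal family of color-disjoint kinds among those still present, and call it a *pattern*. Form groups with one constraint of each of these kinds until some kind runs out, and repeat. This uses $O(k^3)$ patterns. Fix a constraint in the last group. By maximality, every group shares a color with it, so there are $O(m/k)$ groups. Pack the clause constraints in the same way. Since a group holds at most $k$ occurrences, the total number $n$ of groups is $\Theta(m/k)$.

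*Step 2: linear equations with lists.* Give each group $G$ an integer unknown $X_G$. For a variable group, allow the values $\psi_k(\mathbf x)$ where $\mathbf x$, indexed by color, satisfies the constraints of $G$. For a clause group, impose

$$X_G=\sum_jc_jX_{G(j)}.$$

Here $j$ runs over the colors of $G$, and $G(j)$ is the variable group containing the occurrence of color $j$ in $G$. Allow the values in $[0,kM_k^2)$ that decode to bits satisfying the clauses of $G$. By Lemma 4, this system is solvable exactly when the formula is satisfiable.

The list of allowed values depends only on the pattern. Translate the unknowns so that the lists of different patterns lie in disjoint intervals. They all fit in $[0,n]$, since $k^4M_k^2=o(n)$. Number the unknowns $X_1,\dots,X_n$ in the order of these intervals.

*Step 3: linear equations over a permutation.* Enumerate the sequences $0\le s_1\le\dots\le s_n\le n$ in which each $s_i$ is allowed for $X_i$. There are at most $4^n$. The system is solvable exactly when, for one of them, it has a solution $X_i=s_{u_i}$, where $u$ is a permutation of $\{1,\dots,n\}$ that preserves patterns.

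Fix a sequence and put $C=6n+3$. We express this condition by linear equations on a vector $\xi$ that is a permutation of $(0,\dots,C-1)$. Name $3n$ of its coordinates $u_i$, $n+y_i$ and $3n+z_i$. Use equations to fix the other coordinates, one to each value outside

$$\{i\}_{i=1}^n,\qquad\{n+i+s_i\}_{i=1}^n,\qquad\{3n+2i+s_i\}_{i=1}^n.$$

These three sets have $n$ elements each and lie in consecutive disjoint ranges. Add the following equations:

* $\sum u_i=\sum i$, over the indices of each pattern;
* $\sum_iy_i=\sum_i(i+s_i)$;
* $z_i=u_i+y_i$ for all $i$;
* the equations of Step 2, with $X_i=y_i-u_i$.

A solution $X_i=s_{u_i}$ satisfies all of them with $y_i=u_i+s_{u_i}$.

Conversely, each prescribed sum, taken in order, is the smallest attainable with the values still available. Hence $u$ is a pattern-preserving permutation, the $y_i$ permute the $i+s_i$, and the $z_i$ permute the $2i+s_i$. Therefore

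$$\sum_iu_iy_i=\tfrac12\sum_i(z_i^2-u_i^2-y_i^2)=\sum_ii\,(i+s_i).$$

Both $i$ and $i+s_i$ increase strictly. The equality case of the rearrangement inequality gives $y_i=u_i+s_{u_i}$, that is, $X_i=s_{u_i}$.

We now make the equations homogeneous. Let $\xi',\xi'',\xi'''$ be the coordinates fixed to $0$, $C-2$ and $C-1$. Replace each $\xi_i$ by $\xi_i-\xi'$, and multiply each constant term by $\xi'''-\xi''$. We obtain a system $\mathbf A\xi=0$, with integer entries of modulus $C^{O(1)}$ and with $\mathbf A\mathbf 1=0$. Every earlier solution satisfies it.

The new system contains the equation $\xi'''-\xi'=(C-1)(\xi'''-\xi'')$. A permutation solving it thus has $\xi'''-\xi''=\pm1$. After replacing $\xi$ by $(C-1)\mathbf 1-\xi$ if necessary, we have $\xi'''-\xi''=1$ and $\xi'=0$, so $\xi$ solves the earlier system.

*Step 4: the class means.* Let $\Pi$ be the orthogonal projection onto $\{\xi:\mathbf A\xi=0,\ \mathbf 1^T\xi=0\}$. It is a rational matrix computable in polynomial time. Let $\mu_1,\dots,\mu_C$ be its columns, so that the means projected on $\mathbf v$ are the entries of $\Pi\mathbf v$. Center each permutation by subtracting $(C-1)/2$ from its entries, and let $\rho$ be the common norm of the centered permutations.

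A centered solution $\xi$ gives a unit vector $\mathbf v=\xi/\rho$ with $\operatorname{sep}(\mathbf v)=1/\rho$.

Conversely, suppose that $\operatorname{sep}(\mathbf v)\ge(1-2\epsilon)/\rho$, and put $\zeta=\Pi\mathbf v/\operatorname{sep}(\mathbf v)$. The entries of $\zeta$ are at least $1$ apart, and $\|\zeta\|\le\rho/(1-2\epsilon)$. Let $\xi$ be the centered permutation ordered like $\zeta$. Then $\zeta-\xi$ is nondecreasing in this order, so Chebyshev's sum inequality gives $(\zeta-\xi)^T\xi\ge0$. Hence

$$\|\zeta-\xi\|^2\le\|\zeta\|^2-\rho^2=O(\epsilon\rho^2).$$

The vector $\mathbf A\xi=\mathbf A(\xi-\zeta)$ is integral, because $\mathbf A\mathbf 1=0$. For a suitable $\epsilon=C^{-O(1)}$ its norm is below $1$, so it vanishes and the system is solvable.

Lemma 3 now applies with a rational $s_0\in[(1-\epsilon)/\rho,1/\rho]$. We have reduced satisfiability to at most $4^n=2^{o(m)}$ instances with $N=m^{O(1)}$. The number of classes satisfies $C\log C=O(mK_0^{\log^*m})$ and $\log^*C\ge\log^*m-1$. With $K=2K_0$, the stated running time would decide the formula in time $2^{o(m)}$, contradicting ETH. □

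## 5 Conclusions

We have shown that the Bayes optimal subspace can be computed to high relative precision for any priors, any covariance matrices and any fixed number of features. Theorem 1 gives the required division of the set of projections, and Algorithm 1 searches it in time $N^{O(\min(p,C))}$. Under ETH, Theorems 3 and 4 show that this exponent has the right order in each parameter. Theorem 5 shows that the factorial cost in [12] is nearly unavoidable.

These results concern worst-case complexity. The constant in the exponent grows quickly with $d$, and we have not implemented the algorithm. It remains open whether the factor $K^{\log^*C}$ in Theorem 5 can be made constant, and whether the general homoscedastic problem can be solved in time $f(C)N^{O(1)}$.
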